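# A Calculus Proof of Asymptotic Normality for the Unconditional, Hyperbolic Quantile Estimator of Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Wheelock and Wilson (2007) that the hyperbolic α-quantile estimator of efficiency is asymptotically normal at rate root-n. We assume independent, identically distributed observations, a fixed order α in (0,1), and that the derivative whose inverse appears in the asymptotic variance exists and is non-zero. The distribution of the estimator is a ratio of two integrals, and one application of Taylor's theorem gives both the limit of the integrand and a bound that justifies passing to the limit. No central limit theorem, linear representation, delta method or Stirling approximation is used.

*JEL* classification nos.: C13, C14. Keywords: efficiency, partial frontier, quantile estimation, Laplace's method.

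## 1 Introduction

Producers are often evaluated by their distance from an efficient frontier. The usual non-parametric estimators of this distance converge slowly when there are many inputs and outputs, which has led researchers to consider partial frontiers instead. Examples include the order-$m$ frontiers of Cazals et al. (2002) and the conditional quantile frontiers of Aragon et al. (2005) and Daouia and Simar (2007).

Wheelock and Wilson (2007; hereafter WW) proposed an unconditional version. A producer's inputs are divided, and its outputs multiplied, by a common factor until the probability of being dominated falls to $1-\alpha$. Their main result, Theorem 4.3, states that the empirical version of this factor is asymptotically normal at rate root-n in every dimension. Its proof linearizes the estimator and takes several pages. Daouia et al. (2017) later described such distances as univariate quantiles of a transformation of the data, so the theorem can also be deduced from the central limit theorem for sample quantiles. That deduction is immediate, but it leaves the work to the theorem being cited.

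In this paper, we prove the theorem from the definitions in two steps. First, we write the distribution of the estimator as a ratio of two integrals, in which the distribution of the data appears only as a limit of integration. Second, we expand the logarithm of the integrand about its maximum. The only results taken from elsewhere are Taylor's theorem and the dominated convergence theorem. We require independent sampling from a common distribution, a fixed $\alpha\in(0,1)$, and a non-zero derivative of the dominance probability at the quantile. WW leave the last condition implicit, but their variance is undefined without it.

The ingredients are classical. The first step is the familiar relation between binomial and beta probabilities, and the second is the method that Laplace applied to beta integrals in 1774 (see Stigler, 1986). Our contribution is to arrange them so that the other steps of the existing proofs are no longer needed.

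Section 2 reviews those proofs and says in what sense ours is simpler. Section 3 sets out the model, Section 4 states the results, and Section 5 concludes. Proofs appear in the Appendix.

## 2 What the Existing Proofs Require

Once the estimator is recognized as a sample quantile, the short proofs known to us take one of four routes.

1. *Linearization.* Following Ghosh (1971), WW approximate the estimator by an average. This requires the Lindeberg–Lévy theorem, a second-moment calculation, and Ghosh's lemma to dispose of the remainder.

2. *Binomial approximation.* The distribution function of the estimator is a binomial probability, which is approximated by a normal one (Smirnov, 1952; Serfling, 1980, Section 2.3.3). Since the success probability changes with $n$, this requires the Berry–Esseen theorem, a central limit theorem for triangular arrays, or the ordinary central limit theorem with a remainder estimate. Combined with the reduction of Daouia et al. (2017), this is the shortest earlier proof that we know.

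3. *Exponential spacings.* A uniform order statistic is represented as a ratio of sums of exponential variables (e.g., Ferguson, 1996, Chapter 13). This requires the representation, the central limit theorem, the quantile transformation and the delta method.

4. *Densities.* The density of the sample quantile is expanded directly (Cramér, 1946, Section 28.5). In its classical form, this uses Stirling's formula and a smooth population density, which is more than WW assume. Expanding the density of a uniform order statistic instead (see Reiss, 1989, Chapter 4) removes the smoothness requirement, but the result must then be transferred through the quantile function.

Our proof begins as the second route does and is otherwise closest to the fourth. Letting the normalizing constant cancel, as we do, is standard in applications of Laplace's method; Elezović (2026), for example, expands binomial tails in this way.

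Three features keep the argument short. The ratio form leaves no factorials to approximate. The Taylor remainder has a bound valid on the whole range of integration, so the center and the tails need no separate treatment. Finally, the data distribution enters only through a limit of integration, so no function is inverted and the definition of a derivative takes the place of the delta method.

The comparison counts all the work between the definitions and the normal limit. By quoting a suitable central limit theorem, one can finish the second route in fewer lines than we use, but the quoted theorem then supplies the normal law. Here, that theorem and its proof are replaced by equation (A.2) and the few lines following it.

## 3 The Hyperbolic Quantile Estimator

### 3.1 The Statistical Model

Producers use $p$ inputs to make $q$ outputs. Inequalities between vectors are read element by element.

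**Assumption 3.1.** *The input-output pairs $(\boldsymbol x_i,\boldsymbol y_i)$, $i=1,2,\ldots$, are independent random vectors in $\mathbb R_+^{p+q}$ with a common distribution.*

Fix a point $(\boldsymbol x,\boldsymbol y)\in\mathbb R_+^{p+q}$ and an order $\alpha\in(0,1)$, and put $\beta=1-\alpha$. For $c>0$, let

$$G(c)=\Pr\left(\boldsymbol x_1\le c^{-1}\boldsymbol x,\ \boldsymbol y_1\ge c\boldsymbol y\right) \tag{3.1}$$

be the probability that an observation dominates $(c^{-1}\boldsymbol x,c\boldsymbol y)$. This non-increasing function is written $H(c^{-1}\boldsymbol x,c\boldsymbol y)$ by WW. With the convention $\sup\emptyset=0$, the hyperbolic α-quantile distance is

$$\gamma_\alpha=\sup\{c>0\mid G(c)>\beta\}. \tag{3.2}$$

**Assumption 3.2.** *$0<\gamma_\alpha<\infty$, and $G'(\gamma_\alpha)$ exists and is non-zero.*

Since $G>\beta$ to the left of $\gamma_\alpha$ and $G\le\beta$ to its right, Assumption 3.2 gives

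$$G(\gamma_\alpha)=\beta,\qquad G'(\gamma_\alpha)<0. \tag{3.3}$$

WW also assume a compact production set with free disposal, a density that is positive and Lipschitz at the frontier, a smooth frontier, and differentiability of $G$ in a neighborhood of $\gamma_\alpha$. Our proof of their theorem uses none of these conditions.

Conversely, our assumptions hold whenever their theorem makes an assertion, because its variance contains the factor $G'(\gamma_\alpha)^{-2}$. In particular, nothing is lost by excluding $\alpha=1$: the function $G$ vanishes to the right of $\gamma_1$, so it cannot have a non-zero derivative there.

### 3.2 The Estimator

The number of observations dominating $(c^{-1}\boldsymbol x,c\boldsymbol y)$ is

$$N_n(c)=\sum_{i=1}^n I\left(\boldsymbol x_i\le c^{-1}\boldsymbol x,\ \boldsymbol y_i\ge c\boldsymbol y\right), \tag{3.4}$$

where $I(\cdot)$ is the indicator function. The WW estimator is

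$$\widehat\gamma_{\alpha,n}=\sup\{c>0\mid N_n(c)>n\beta\}. \tag{3.5}$$

### 3.3 An Illustration

The condition $G'(\gamma_\alpha)\neq0$ cannot be dropped, even in the WW model. Let $p=q=1$, and let the input $u$ and output $v$ have density $\frac{12}{19}(v-1)^2$ on the production set $\{0\le u\le1,\ 0\le v\le 2+u\}$. The frontier $v=2+u$ is smooth and increasing, the density is positive and Lipschitz there, and Assumptions 3.1–3.4 of WW hold. At $(x,y)=(1,2)$, integration gives

$$G(c)=\tfrac{15}{19}-\tfrac{32}{19}\left(c-\tfrac12\right)^3,\qquad 0<c\le1.$$

For $\alpha=4/19$ we have $\gamma_\alpha=1/2$ and $G'(\gamma_\alpha)=0$. Equation (A.3) below, with $c_n=1/2+tn^{-1/6}$, shows that

$$\Pr\left(n^{1/6}(\widehat\gamma_{\alpha,n}-\gamma_\alpha)\ge t\right)\to\Phi\left(-16t^3/\sqrt{15}\right),$$

where $\Phi$ is the standard normal distribution function. The rate is not root-n, and the limit is one of the non-normal laws found by Smirnov (1952).

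## 4 Asymptotic Results

We begin with the exact distribution of the estimator.

**Lemma 4.1.** *Let $\alpha\in(0,1)$, $m=n-1$ and $k=\lfloor n\beta\rfloor$. Under Assumption 3.1, for every $n\ge1$ and $c>0$,*

$$\Pr(\widehat\gamma_{\alpha,n}\ge c)=\frac{\int_0^{G(c)}u^k(1-u)^{m-k}\,du}{\int_0^1u^k(1-u)^{m-k}\,du}. \tag{4.1}$$

The integrand involves neither $p$ nor $q$, which explains why the dimension does not affect the rate of convergence. The next result contains Theorem 4.3 of WW.

**Theorem 4.1.** *For fixed $\alpha\in(0,1)$, under Assumptions 3.1–3.2,*

$$\sqrt n\left(\widehat\gamma_{\alpha,n}-\gamma_\alpha\right)\xrightarrow{d}N(0,\sigma_\alpha^2),\qquad \sigma_\alpha^2=\frac{\alpha(1-\alpha)}{G'(\gamma_\alpha)^2}. \tag{4.2}$$

WW establish strong consistency by a separate argument based on Hoeffding's inequality. Under the present assumptions, it follows from the bound used to prove Theorem 4.1.

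**Corollary 4.1.** *Under the conditions of Theorem 4.1, $\sum_n\Pr(|\widehat\gamma_{\alpha,n}-\gamma_\alpha|>\epsilon)<\infty$ for every $\epsilon>0$. Hence $\widehat\gamma_{\alpha,n}\to\gamma_\alpha$ almost surely.*

The example in Section 3.3 allows output to be produced without input. Our last result, which is not needed for Theorem 4.1, gives conditions under which excluding this possibility forces the derivative to be non-zero. As in WW, a point $(\boldsymbol u,\boldsymbol v)$ of a set $\mathcal P$ is a *frontier point* if $(s^{-1}\boldsymbol u,s\boldsymbol v)\notin\mathcal P$ for all $s>1$.

**Proposition 4.1.** *Suppose that the observations have a density $f$ with compact support $\mathcal P\subset\mathbb R_+^{p+q}$, and that*

*(i) $(\boldsymbol u,\boldsymbol v)\in\mathcal P$ and $\boldsymbol 0\le\boldsymbol v'\le\boldsymbol v$ imply $(\boldsymbol u,\boldsymbol v')\in\mathcal P$;*

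*(ii) at every frontier point, $f$ is positive and continuous relative to $\mathcal P$; and*

*(iii) $(\boldsymbol 0,\boldsymbol v)\in\mathcal P$ implies $\boldsymbol v=\boldsymbol 0$.*

*If $\boldsymbol y>\boldsymbol 0$, $\alpha\in(0,1)$, and $G$ is differentiable at $\gamma_\alpha\in(0,\infty)$, then $G'(\gamma_\alpha)<0$.*

Conditions (i) and (ii) follow from Assumptions 3.1 and 3.3 of WW, with the latter imposed along the whole frontier. Condition (iii) is the usual "no free lunch" axiom.

## 5 Summary and Conclusions

Under independent sampling from a common distribution, the law of the hyperbolic α-quantile estimator is a beta integral evaluated at the dominance probability $G$. After centering and scaling, the integrand converges to one Gaussian curve while staying below another. For fixed $\alpha\in(0,1)$ and $G'(\gamma_\alpha)\ne0$, these two facts give asymptotic normality at rate root-n, as well as strong consistency. We have not revisited the separate WW results on estimating the full frontier, where the geometry of the production set matters and the rate depends on the dimension.

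## A Appendix

The first two proofs together make up the complete proof of the WW theorem.

**Proof of Lemma 4.1.** The function $N_n$ is non-increasing and integer-valued. It is also left-continuous, because an observation that violates one of the weak inequalities in (3.4) at $c$ does so near $c$ as well. Hence $\widehat\gamma_{\alpha,n}\ge c$ if and only if $N_n(c)>n\beta$, that is, $N_n(c)>k$. By Assumption 3.1, this event has probability $B(G(c))$, where

$$B(u)=\sum_{j=k+1}^n\binom nj u^j(1-u)^{n-j}=1-\sum_{j=0}^k\binom nj u^j(1-u)^{n-j}.$$

The first sum is divisible by $u^{k+1}$ and the second by $(1-u)^{n-k}$. Thus $B'$ is divisible by $u^k(1-u)^{m-k}$ and, having degree at most $m$, is a constant multiple of it. Since $B(0)=0$ and $B(1)=1$, (4.1) follows. □

**Proof of Theorem 4.1.** Put $a=k/m$. Then $|a-\beta|\le1/m$, and we take $n$ large enough that $0<a<1$. The integrand in (4.1) is $e^{mL(u)}$, where

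$$L(u)=a\log u+(1-a)\log(1-u),\qquad L'(a)=0.$$

Substitute $u=a+z/\sqrt m$, and set $h_n(z)=e^{m[L(u)-L(a)]}$ if $0<u<1$ and $h_n(z)=0$ otherwise. Then (4.1) becomes

$$\Pr(\widehat\gamma_{\alpha,n}\ge c)=\int_{-\infty}^{\sqrt m\,(G(c)-a)}h_n(z)\,dz\ \Big/\int_{-\infty}^{\infty}h_n(z)\,dz. \tag{A.1}$$

For $0<u<1$, Taylor's theorem gives a point $\xi$ between $a$ and $u$ such that

$$h_n(z)=\exp\left\{-\frac{z^2}{2}\left[\frac{a}{\xi^2}+\frac{1-a}{(1-\xi)^2}\right]\right\}. \tag{A.2}$$

The term in square brackets is at least $a+(1-a)=1$. For fixed $z$, it tends to $1/\beta+1/\alpha=1/(\alpha\beta)$, since $a$, $u$ and $\xi$ all tend to $\beta$. Therefore, for every $z$,

$$0\le h_n(z)\le e^{-z^2/2}\qquad\text{and}\qquad h_n(z)\to e^{-z^2/(2\alpha\beta)}.$$

Now suppose that $c_n>0$ and $\sqrt n\,(G(c_n)-\beta)\to s\in\mathbb R$. With $c=c_n$, the upper limit in (A.1) also tends to $s$, and dominated convergence in both integrals gives

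$$\Pr(\widehat\gamma_{\alpha,n}\ge c_n)\to\frac{\int_{-\infty}^s e^{-z^2/(2\alpha\beta)}\,dz}{\int_{-\infty}^\infty e^{-z^2/(2\alpha\beta)}\,dz}=\Phi\left(\frac{s}{\sqrt{\alpha\beta}}\right). \tag{A.3}$$

So far only Assumption 3.1 has been used. Given $t\in\mathbb R$, take $c_n=\gamma_\alpha+t/\sqrt n$, which is positive for large $n$. By (3.3) and the definition of the derivative, $s=-t|G'(\gamma_\alpha)|$. Hence

$$\Pr\left(\sqrt n(\widehat\gamma_{\alpha,n}-\gamma_\alpha)\ge t\right)\to\Phi(-t/\sigma_\alpha),$$

which is (4.2). □

**Proof of Corollary 4.1.** We may take $\epsilon<\gamma_\alpha$. By (3.3) and monotonicity, there is a $\delta>0$ with $G(\gamma_\alpha+\epsilon)\le\beta-2\delta$ and $G(\gamma_\alpha-\epsilon)\ge\beta+2\delta$. For large $n$ we have $|a-\beta|\le\delta$, so (A.1) and the bound on $h_n$ give

$$\Pr(|\widehat\gamma_{\alpha,n}-\gamma_\alpha|>\epsilon)\le\int_{|z|\ge\delta\sqrt m}e^{-z^2/2}\,dz\ \Big/\int_{-\infty}^\infty h_n(z)\,dz.$$

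The numerator is $O(e^{-m\delta^2/2})$ and the denominator has a positive limit, so the series converges. The Borel–Cantelli lemma gives the last assertion. □

**Proof of Proposition 4.1.** Put $(\bar{\boldsymbol x},\bar{\boldsymbol y})=(\gamma_\alpha^{-1}\boldsymbol x,\gamma_\alpha\boldsymbol y)$ and

$$\mathcal D=\{(\boldsymbol u,\boldsymbol v)\in\mathcal P\mid\boldsymbol u<\bar{\boldsymbol x},\ \boldsymbol v>\bar{\boldsymbol y}\}.$$

Because there is a density and $G$ is continuous at $\gamma_\alpha$, this set has probability $G(\gamma_\alpha)=\beta>0$. In particular, $\bar{\boldsymbol x}>\boldsymbol 0$.

Let $(\boldsymbol u^*,\boldsymbol v^*)$ minimize the sum of the inputs over the closure of $\mathcal D$. Then $(\boldsymbol u^*,\bar{\boldsymbol y})\in\mathcal P$ by (i), and so $\boldsymbol u^*\ne\boldsymbol 0$ by (iii). If $(s^{-1}\boldsymbol u^*,s\bar{\boldsymbol y})$ belonged to $\mathcal P$ for some $s>1$, it would be a point of $\mathcal D$ with a smaller sum of inputs. Hence $(\boldsymbol u^*,\bar{\boldsymbol y})$ is a frontier point. By (ii), there are $\eta,r>0$ such that $f\ge\eta$ at all points of $\mathcal P$ within distance $r$ of it in the maximum norm.

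Let $\boldsymbol 1$ denote a vector of ones, and for $\delta>0$ define

$$\mathcal A_\delta=\{\boldsymbol u\mid\|\boldsymbol u-\boldsymbol u^*\|<r,\ \boldsymbol u<\bar{\boldsymbol x},\ (\boldsymbol u,\bar{\boldsymbol y}+\delta\boldsymbol 1)\in\mathcal P\}.$$

The part of $\mathcal D$ where $\|\boldsymbol u-\boldsymbol u^*\|<r$ is non-empty and relatively open in the support, so it has positive probability. By (i), the sets $\mathcal A_\delta$ increase as $\delta\downarrow0$, and their union contains all input vectors of this part. Thus $\mathcal A_\delta$ has Lebesgue measure $\lambda>0$ for some $\delta<r$.

For $c<\gamma_\alpha$ sufficiently close to $\gamma_\alpha$, consider the set

$$\mathcal A_\delta\times[cy^1,\bar y^1)\times\prod_{\ell=2}^q[\bar y^\ell,\bar y^\ell+\delta],$$

where superscripts denote coordinates. It lies in $\mathcal P$ by (i), and $f\ge\eta$ on it. Its points dominate $(c^{-1}\boldsymbol x,c\boldsymbol y)$ but not $(\bar{\boldsymbol x},\bar{\boldsymbol y})$. Consequently,

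$$G(c)-G(\gamma_\alpha)\ge\eta\lambda\delta^{q-1}y^1(\gamma_\alpha-c).$$

Dividing by $\gamma_\alpha-c$ and letting $c\uparrow\gamma_\alpha$ gives $G'(\gamma_\alpha)<0$. □
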